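\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Minimum Trace Factor Analysis under a Latent Star Constraint: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hasan, Wei and Moharrer showed that Constrained Minimum Trace Factor Analysis (CMTFA) of an $n\times n$ covariance matrix generated by a latent star has one of two explicit solutions. The solution has rank $n-1$ if one edge weight exceeds the sum of the others in absolute value, and rank $1$ otherwise. We give a short, self-contained proof of this theorem, including uniqueness. A matrix that competes with the claimed solution must be smaller in some diagonal entry. Once that entry is known, one explicit vector shows that the competitor is not positive semidefinite. No duality theorem is used, and the construction of a dual certificate in the rank $1$ case is no longer needed.
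\end{abstract}

\section{INTRODUCTION}
\subsection{Motivation}
Factor analysis splits a covariance matrix $\Sigma_x$ into a positive semidefinite part, due to latent factors, and a diagonal part $D$, due to noise. Minimum Trace Factor Analysis (MTFA) \cite{ledermann} minimizes the trace of the first part. CMTFA \cite{bentler} does the same while keeping the noise variances non-negative. The basic test case is a latent star, in which one hidden variable drives all $n$ observables. The main theorem of Hasan, Wei and Moharrer \cite[Theorems 2 and 3]{hwm} settles this case: CMTFA recovers the star unless one edge weight dominates the rest, and then it returns an explicit matrix of rank $n-1$.

Their proof starts from the optimality conditions of Della Riccia and Shapiro \cite{drs}. These call for a dual certificate, namely a matrix whose rows have unit length and whose columns lie in the null space of the proposed solution. Building it for the star is the main difficulty. The construction in the earlier version \cite{hwm18} takes three cases, an optimal partition of the weights and three auxiliary lemmas.\footnote{The shorter construction in \cite{hwm} needs a coefficient $\beta_{nn}$ to be non-negative, which holds only if $\alpha_1^2\geq\sum_{j\geq2}\alpha_j^2$. For three equal weights it gives $\beta_{nn}=-1/2$.}

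For MTFA, the condition for recovering the star goes back to Ledermann \cite{ledermann}. Delorme and Poljak \cite{dp} proved that the certificate exists under the same condition, and Saunderson et al.\ \cite[Section 3]{scpw} linked the two results by semidefinite duality. For \cite{ledermann} and \cite{dp} we rely on the account in \cite{scpw}, and we have not examined the original proofs. The shortest earlier route known to us is a folklore one. One first proves that the absolute weights are the side lengths of a closed planar polygon, by induction, by continuity, or by grouping them into the sides of a triangle. The directions of the sides then form the certificate.

A certificate has to defeat all competing matrices at once. Our observation is that it is easier to look at the competitor first. A single real null vector then suffices, and it is found by solving one linear equation in one unknown. Evaluating a competitor on null vectors is the standard complementary slackness idea (see \cite{drs} and \cite[Lemma 3.2]{scpw}). The two solution matrices, the sign vector $\Phi$ of Section~\ref{sec:dm}, and the case $k=1$ of the vector \eqref{test} all appear in \cite{hwm}, the last as one column of the certificate construction. Uniqueness is also known in general \cite{tenberge}, although we do not use that result.

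This paper contributes the following.
\begin{itemize}
\item A criterion for optimality and uniqueness that is checked one coordinate at a time and serves for both cases.
\item A proof of the rank $1$ case with no polygon, partition, induction or case distinction.
\item A formula for the rank $n-1$ solution from which its null vector, positive semidefiniteness and exact rank can be read off. The computations in \cite{hwm} verify only that this matrix is singular.
\end{itemize}

Section~\ref{sec:def} fixes notation, and Section~\ref{sec:form} states the problem and proves the criterion. Sections~\ref{sec:nd} and~\ref{sec:dm} apply it to the two cases, which completes the proof. Section~\ref{sec:num} gives two examples and Section~\ref{sec:con} concludes. The separate probabilistic results of \cite{hwm} on clusters are not treated here.

\section{Definitions and Notations}\label{sec:def}
A prime denotes the transpose, and $M\succeq0$ means that $M$ is symmetric and positive semidefinite. The one fact we need about such a matrix is
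\begin{equation}\label{psd}
M\vec{x}\neq\vec{0}\quad\Longrightarrow\quad\vec{x}'M\vec{x}>0,
\end{equation}
which follows by writing $M=B'B$.

Let $n\geq2$ and let $\vec{\alpha}\in\mathbb{R}^n$ satisfy $1>|\alpha_1|\geq\dots\geq|\alpha_n|>0$. Write $\gamma_j\in\{-1,1\}$ for the sign of $\alpha_j$, and put
\[
s_k=\sum_{j\neq k}|\alpha_j|,\qquad \delta=|\alpha_1|-s_1 .
\]
Following \cite{hwm}, we call $\vec{\alpha}$ \textit{dominant} if $\delta>0$ and \textit{non-dominant} if $\delta\leq0$.

\section{Formulation of the Problem}\label{sec:form}
The latent star with edge weights $\vec{\alpha}$ has the covariance matrix $\Sigma_x$ with unit diagonal and off-diagonal entries $\alpha_i\alpha_j$. CMTFA minimizes the trace of $M=\Sigma_x-D$ subject to $M\succeq0$ and $D\succeq0$, with $D$ diagonal. Thus $M$ is \textit{feasible} exactly when
\[
M\succeq0,\qquad M_{ij}=\alpha_i\alpha_j\ \ (i\neq j),\qquad M_{ii}\leq1 .
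\]
A feasible matrix of least trace is a \textit{CMTFA solution}. The two candidates are
\begin{equation}\label{cand}
\Sigma_{t,ND}=\vec{\alpha}\vec{\alpha}',\qquad
\Sigma_{t,DM}=\vec{\alpha}\vec{\alpha}'+\delta\Lambda,
\end{equation}
where $\Lambda=\diag(-|\alpha_1|,|\alpha_2|,\dots,|\alpha_n|)$. The second has diagonal entries
\begin{equation}\label{entries}
\begin{aligned}
(\Sigma_{t,DM})_{11}&=|\alpha_1|\,s_1,\\
(\Sigma_{t,DM})_{ii}&=|\alpha_i|\Big(|\alpha_1|-\sum_{j\neq1,i}|\alpha_j|\Big),\quad i\geq2,
\end{aligned}
\end{equation}
so it is the matrix of the same name in \cite{hwm}. We test both candidates with the following criterion.

\begin{thm}\label{criterion}
Let $L$ be feasible. Suppose that for each index $k$ there is a vector $\vec{x}$ with
\begin{equation}\label{cond}
L\vec{x}=\vec{0},\qquad |x_k|\geq1,\qquad |x_j|=1\ \ (j\neq k).
\end{equation}
Then $L$ is the unique CMTFA solution.
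\end{thm}

\begin{proof}[\textbf{Proof of Theorem \ref{criterion}}]
Suppose that $M\neq L$ is feasible and $\Tr M\leq\Tr L$. Then $E=M-L$ is a nonzero diagonal matrix with $\Tr E\leq0$, so $E_{kk}<0$ for some $k$. Take $\vec{x}$ as in \eqref{cond} for this $k$. Then $M\vec{x}=E\vec{x}$ is nonzero in its $k$th entry, while
\[
\vec{x}'M\vec{x}=\sum_{j}E_{jj}x_j^2=\Tr E+(x_k^2-1)E_{kk}\leq0 .
\]
This contradicts \eqref{psd}.
\end{proof}

\section{CMTFA Non-dominant Case}\label{sec:nd}
For the star, we set all coordinates but one equal to the signs of the weights and solve $\vec{\alpha}'\vec{x}=0$ for the remaining one.

\begin{thm}\label{nd}
If $\vec{\alpha}$ is non-dominant, the rank $1$ matrix $\Sigma_{t,ND}$ is the unique CMTFA solution.
\end{thm}

\begin{proof}[\textbf{Proof of Theorem \ref{nd}}]
The matrix $\vec{\alpha}\vec{\alpha}'$ is feasible because $\alpha_i^2<1$. Given $k$, let
\begin{equation}\label{test}
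x_k=-s_k/\alpha_k,\qquad x_j=\gamma_j\ \ (j\neq k).
\end{equation}
Then $\vec{\alpha}'\vec{x}=-s_k+s_k=0$. Also $|x_k|\geq1$, because $s_k\geq s_1\geq|\alpha_1|\geq|\alpha_k|$. Theorem~\ref{criterion} applies.
\end{proof}

\section{Dominant Case}\label{sec:dm}
Here one vector, $\Phi=[-\gamma_1,\gamma_2,\dots,\gamma_n]'$, serves for every $k$.

\begin{lem}\label{rank}
If $\vec{\alpha}$ is dominant, then $\Sigma_{t,DM}\succeq0$ and its null space is spanned by $\Phi$. In particular its rank is $n-1$.
\end{lem}

\begin{proof}[\textbf{Proof of Lemma \ref{rank}}]
Since $\vec{\alpha}'\Phi=-\delta$ and $\Lambda\Phi=\vec{\alpha}$, equation \eqref{cand} gives $\Sigma_{t,DM}\Phi=-\delta\vec{\alpha}+\delta\vec{\alpha}=\vec{0}$. Any vector can be written as $\vec{x}=c\Phi+\vec{y}$ with $y_1=0$, and then
\[
\vec{x}'\Sigma_{t,DM}\vec{x}=\vec{y}'\Sigma_{t,DM}\vec{y}
=(\vec{\alpha}'\vec{y})^2+\delta\sum_{j\geq2}|\alpha_j|y_j^2 .
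\]
As $\delta>0$, this is positive unless $\vec{y}=\vec{0}$.
\end{proof}

\begin{thm}\label{dm}
If $\vec{\alpha}$ is dominant, the rank $n-1$ matrix $\Sigma_{t,DM}$ is the unique CMTFA solution.
\end{thm}

\begin{proof}[\textbf{Proof of Theorem \ref{dm}}]
The entries \eqref{entries} are at most $\alpha_1^2<1$, so $\Sigma_{t,DM}$ is feasible by Lemma~\ref{rank}. Theorem~\ref{criterion} applies with $\vec{x}=\Phi$ for every $k$.
\end{proof}

The converse statements in \cite{hwm} follow from uniqueness.

\begin{cor}\label{full}
The CMTFA solution is unique and has rank $1$ or $n-1$. It equals $\Sigma_{t,ND}$ if and only if $\vec{\alpha}$ is non-dominant. It equals $\Sigma_{t,DM}$ and differs from $\Sigma_{t,ND}$ if and only if $\vec{\alpha}$ is dominant.
\end{cor}

\begin{proof}[\textbf{Proof of Corollary \ref{full}}]
Theorems~\ref{nd} and~\ref{dm} cover every $\vec{\alpha}$, and by \eqref{cand} the two candidates coincide only when $\delta=0$.
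\end{proof}

\subsubsection*{CMTFA Boundary Case}
At $\delta=0$ both formulas in \eqref{cand} give the star. Read purely as a formula, $\Sigma_{t,DM}$ is therefore the solution exactly when $\delta\geq0$. The ``only if'' in \cite[Theorem 3]{hwm} must be understood as referring to a solution other than the star, as in Corollary~\ref{full}.

\section{Numerical Results}\label{sec:num}
Two examples illustrate the proof. For the non-dominant vector $\vec{\alpha}=[0.5,0.5,0.5]'$, no sign vector is orthogonal to $\vec{\alpha}$, so a dual certificate needs at least two columns. The proof above uses just one of $[-2,1,1]'$, $[1,-2,1]'$ and $[1,1,-2]'$, placing the $-2$ at a diagonal entry that the competitor has lowered.

For the dominant vector $\vec{\alpha}=[0.8,0.3,0.2]'$ we have $\delta=0.3$ and
\[
\Sigma_{t,DM}=\begin{bmatrix}
0.40&0.24&0.16\\
0.24&0.18&0.06\\
0.16&0.06&0.10
\end{bmatrix},
\]
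with null vector $[-1,1,1]'$. Its trace is $0.68$, against $0.77$ for the star. In general $\Tr\Lambda=-\delta$, so \eqref{cand} gives
\[
\Tr\Sigma_{t,ND}-\Tr\Sigma_{t,DM}=\delta^2,
\]
which is the trace difference computed in \cite[Section VI]{hwm}.

\section{Conclusion}\label{sec:con}
Both CMTFA solutions for a latent star, with their ranks, their uniqueness and the exact condition separating them, follow from \eqref{psd} and explicit null vectors. The simplification comes from choosing the null vector after seeing which diagonal entry a competitor lowers. The constraint $M_{ii}\leq1$ was never used for the competitor, so the same proof shows that these matrices are also the unique MTFA solutions.

\end{document}
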